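\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}

\title{Locally Private Membership Profile Estimation with Lying Vertices:\\ Interaction Cannot Beat the Edge Flip Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

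\begin{document}
\maketitle

\begin{abstract}
We study the estimation of membership profiles in the Degree Corrected Mixed Membership model under $\varepsilon$-edge local differential privacy when some vertices lie. Flipping edges independently succeeds once the average degree $d$ is large compared with $\sqrt n/(\varepsilon\beta)$, where $\beta$ is the signal strength. With honest vertices, interactive protocols can succeed at polylogarithmic degree. We prove that a vanishing fraction of liars erases this entire gain. If $d=o(\sqrt n/(\varepsilon\beta))$, an adaptive adversary that knows the public randomness and controls the messages of $o(n)$ vertices can make the transcript asymptotically independent of the memberships. This holds for every protocol, with any number of rounds and with both endpoints reporting on each edge. Above the threshold, edge flipping with a trimmed estimator withstands a constant fraction of liars. The main tool is a lower bound of Bethe type for partition functions with arbitrary log-Lipschitz vertex weights. For two communities and protocols in which each edge has a single reporter, we also determine the tolerable fraction of liars below the threshold, up to logarithmic factors.
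\end{abstract}

\section{Introduction}

Communities in social networks overlap, and the ties that reveal them are often confidential. Local differential privacy allows such networks to be analyzed without a trusted curator, because each participant randomizes what she reports about her own ties. The analyst then has no way to check that a report was produced as prescribed. A locally private procedure should therefore tolerate a few participants who lie. This paper determines how dense a network must be for such a procedure to exist.

We work in the Degree Corrected Mixed Membership model \cite{JKL}. The adjacency matrix $A$ on $n$ vertices has independent entries above the diagonal, with
\begin{equation}\label{eq:model}
\P[A_{ij}=1]=\Omega_{ij}=\theta_i\theta_j\,\pi_i^\top B\pi_j .
\end{equation}
The membership profile $\pi_i$ is a probability vector on $K$ communities and forms the $i$-th row of $\Pi$. The matrix $B$ is symmetric with unit diagonal, and $\theta_i>0$ is a degree parameter. An estimator $\widehat\Pi$, whose rows are also probability vectors, incurs the loss
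\[
\mathcal L(\widehat\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n\|T\widehat\pi_i-\pi_i\|_1,
\]
where $T$ ranges over permutation matrices. Let $d=\|\theta\|_2^2$, which is of the order of the average degree when the $\theta_i$ are comparable. Let $\beta\in(0,1]$ be a lower bound on the singular values of $B$.

Chakraborty, Chatterjee and Nandy \cite{CCN} considered mechanisms that randomize each entry of $A$ separately. For fixed $K$ and comparable degrees, they showed that the minimax risk over this class is, up to a logarithm,
\begin{equation}\label{eq:err}
\err:=\frac{\sqrt n}{\varepsilon\beta d},
\end{equation}
and that flipping edges at random attains it. This requires $d\gg\sqrt n$, which excludes most sparse networks. They interpret the requirement as intrinsic to local edge privacy, and they leave open the minimax theory for adversarially perturbed data.

These two matters turn out to be linked. Local edge privacy lets a vertex compute on its whole adjacency list and respond to earlier messages. If all vertices are honest, this freedom removes the $\sqrt n$ barrier. We show that a vanishing fraction of dishonest vertices restores it, at the location given by \eqref{eq:err}.

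\subsection{Related Literature and our contributions}

Spectral methods applied to flipped edges are studied in \cite{HSN,CCN,VH}. The general model, with randomizers acting on adjacency lists over several rounds, is formalized in \cite{IMC,DLRSSY}. Interaction helps there for subgraph counting \cite{IMC,CP}, and the noisy power method \cite{HP} has been adapted to locally private clustering \cite{SM}. Lower bounds are harder than for tabular data, since every edge belongs to the inputs of two parties. We refer to \cite{ELRS} for triangle counting and to \cite{RSWZ} for node privacy.

Taken separately, robustness and central privacy are inexpensive. Communities can be recovered at bounded degree under vertex corruptions \cite{LM,DDHS}, and also under central edge privacy \cite{Chen}. Cheu, Smith and Ullman \cite{CSU} showed that non-interactive local protocols for tabular data are easy to manipulate. Work on the manipulation of graph protocols has addressed degree estimation \cite{IRC} and attacks on particular counting protocols \cite{HTWZ}. Notably, \cite{IRC} gains robustness by asking both endpoints about every edge, so a convincing impossibility result must allow this. We are not aware of an earlier lower bound on community recovery by manipulated interactive protocols.

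Our contributions are the following.
\begin{enumerate}
\item If $\err\to\infty$, then $o(n)$ liars reduce every interactive protocol to the accuracy of an estimator that ignores the data (Theorem~\ref{thm:main}). The liars do not alter the graph.
\item With $\eta n$ liars, edge flipping still achieves risk $O(\err+\eta)$ (Theorem~\ref{thm:flip}). The threshold for robust estimation is thus $d\asymp\sqrt n/(\varepsilon\beta)$, with no logarithmic gap.
\item For two communities at polylogarithmic degree, the critical number of liars is $\sqrt n$, up to logarithmic factors. If each edge has a single reporter, the critical fraction is $1/\err$ up to logarithmic factors, for all degrees from polylogarithmic to $\sqrt n$ (Theorems~\ref{thm:static} and~\ref{thm:inter}).
\end{enumerate}

The main technical step is Theorem~\ref{thm:common}. It finds one transcript law that is close, in reverse Kullback--Leibler divergence, to the transcript law under a typical membership matrix. We prove it by comparing the probability of a transcript with its Bethe approximation \cite{YFW}. The Bethe approximation is known to give lower bounds for permanents \cite{Gur}, log-supermodular models \cite{Ruo} and real stable vertex weights \cite{SV}. Our bound needs only the log-Lipschitz property that privacy supplies.

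The attack is then built from couplings in the tradition of Marton \cite{Mar}. Their closest relatives are attacks on collective coin flipping \cite{GKP,EMM,HK}. In particular, Haitner and Karidi-Heller \cite{HK} corrupt random parties whose identities leak slowly. They also announce an attack on many-turn protocols in the strongly adaptive model used here.

\subsection{Paper Organization}
Section~\ref{sec:lower} defines the problem and states the lower bounds. Section~\ref{sec:upper} gives the matching procedures, and Section~\ref{sec:disc} describes what remains open. The longer proofs are in the appendices.

\subsection{Notations and Assumptions}
We fix $K\ge2$, $\varepsilon_0>0$ and $c_0\in(0,1/(2K)]$, and assume $0<\varepsilon\le\varepsilon_0$. The constants $c,C$, and those hidden in $O(\cdot)$, depend only on these three numbers unless stated otherwise. In the lower bounds we assume $\max_i\theta_i\le\theta_0$ for a small constant $\theta_0$ of the same kind, which still allows $d\asymp n$.

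We write $\|\cdot\|$ for the spectral norm, $A_{i*}$ for the $i$-th row of $A$, and $\Ent$ for entropy. For numbers $b,p$, we put $\Ent(b)=\Ent(\Ber(b))$ and $\kl(b\|p)=\KL(\Ber(b)\|\Ber(p))$. The standard concentration inequalities that we use can be found in \cite{Ver}.

\section{Balancing Privacy, Robustness and Statistical Utility}\label{sec:lower}

\subsection{Interactive Local Differential Privacy and Problem Statement}

\begin{defn}[$\varepsilon$-edge LDP protocol]
A public random string is drawn and announced. The vertices then broadcast messages one at a time. The string and the earlier messages determine who speaks next and when the protocol stops. The law of a message of vertex $i$ is an arbitrary function of these data and of $A_{i*}$. For each string, the number of messages and the alphabets are finite but otherwise unrestricted. The protocol is $\varepsilon$-edge LDP if, for every value of the string, its transcript $Z$ satisfies
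\[
\P[Z=z\mid A]\le e^\varepsilon\,\P[Z=z\mid A']
\]
whenever $A$ and $A'$ differ in one edge.
\end{defn}

Private memory is covered, since it can be integrated out given the row and the transcript. A protocol is \emph{single-reporter} if each pair is assigned in advance to one of its endpoints, and each vertex uses only the pairs assigned to it. The edge flip mechanism of \cite{CCN} is of this kind. Where explicitly stated, we also allow \emph{late coins}. These are public coins tossed during the run, which nobody can foresee or alter.

\begin{defn}[$\eta$-adversary]
An $\eta$-adversary knows the parameters, the graph and the public string. It may take over at most $\eta n$ vertices, at times of its choosing, and send arbitrary messages for them. It sees each message before it is broadcast, and may take over the sender and replace that message. It cannot change the graph or the messages already broadcast.
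\end{defn}

This is the strongly adaptive adversary of \cite{GKP}, the interactive counterpart of adversarial contamination in robust statistics. We call the vertices it takes over \emph{liars}.

Let $\mathcal Q_n(d,\beta)$ consist of the parameters $(\theta,\Pi,B)$ of \eqref{eq:model} such that
\begin{itemize}
\item $\|\theta\|_2^2=d$ and $c_0\le\theta_i\sqrt{n/d}\le1/c_0$ for all $i$;
\item $B$ has entries in $[0,1/c_0]$ and singular values at least $\beta$;
\item every community has at least $c_0n$ pure vertices.
\end{itemize}
We study the minimax risk
\[
\mathfrak R_n(\eta)=\inf_{\text{protocol},\,\widehat\Pi}\ \sup_{\mathcal Q_n(d,\beta)}\ \sup_{\eta\text{-adversary}}\E\,\mathcal L(\widehat\Pi(Z),\Pi).
\]
The constant estimator $\widehat\pi_i=1_K/K$ shows that $\mathfrak R_n(\eta)\le\mathfrak r_K:=2(1-1/K)$.

\subsection{Minimax Lower Bound in the Presence of Liars}

By a \emph{symmetric prior} we mean that $\theta$ is fixed, $B=\beta I_K+(1-\beta)1_K1_K^\top$, and the $\pi_i$ are i.i.d.\ with mean $1_K/K$. Uniform pure memberships and symmetric Dirichlet profiles are examples. Put
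\[
\eta_n=\min\Big\{\err^{-2/5},\ \frac{\sqrt{1+d}}{\err}\Big\}.
\]

\begin{thm}\label{thm:main}
Consider a symmetric prior with any $\theta\in(0,\theta_0]^n$. For every $\varepsilon$-edge LDP protocol and every $\eta\in(0,1]$, there are an $\eta$-adversary and a law $P^*$, not depending on $\Pi$, such that the law $Q_\Pi$ of the attacked transcript satisfies
\[
\E_\Pi\|Q_\Pi-P^*\|_{\TV}\le C\eta_n/\eta .
\]
Consequently, for $d\le\theta_0^2n$,
\[
\mathfrak R_n(\eta)\ge\mathfrak r_K-C\eta_n/\eta-Cn^{-1/2}.
\]
\end{thm}

The theorem rests on the following property of honest executions. Let $P_\Pi$ be the law of the transcript given $\Pi$ when nobody lies.

\begin{thm}\label{thm:common}
Consider a symmetric prior with any $\theta\in(0,\theta_0]^n$. For every $\varepsilon$-edge LDP protocol and every value of its public string, there is a law $P^*$ on transcripts such that
\[
\E_\Pi\,\KL(P^*\|P_\Pi)\le C\varepsilon^2\beta^2d^2=Cn/\err^2 .
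\]
\end{thm}

The order of the arguments is essential. By Theorem~\ref{thm:inter}, the mutual information between $\Pi$ and $Z$ can be of order $n$ when $d$ is polylogarithmic. No such bound can therefore hold for $\KL(P_\Pi\|P^*)$, the divergence used in Fano's method.

\begin{rem}
Theorem~\ref{thm:common} also limits the confidence of honest protocols, with or without late coins. Under uniform pure memberships, the event $\{\mathcal L\ge\mathfrak r_K-Cn^{-1/2}\}$ has probability at least $1/2$ if $Z\sim P^*$ independently of $\Pi$. Conditioning on all public coins and applying data processing, its true probability is at least $\frac14\exp(-C\varepsilon^2\beta^2d^2)$.
\end{rem}

The difficulty in Theorem~\ref{thm:common} is that an edge is a secret shared by its endpoints. Vertex $j$ can compute a private bit $m_j$ and publish a noisy copy of $A_{ij}m_j$ for every $i$. Its neighbors learn something about $m_j$, while in a sparse graph the public learns almost nothing. The vertices can thus amplify a signal that is barely visible in the transcript, and their rows may be strongly dependent given the transcript.

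We avoid describing this dependence. The probability $P_\Pi(z)$ is a partition function with one variable per pair and one factor per vertex. We define a regularized Bethe free energy $\Phi(z)$, not depending on $\Pi$, and prove
\[
\E_\Pi\log P_\Pi(z)\ge\Phi(z)-C\varepsilon^2\beta^2d^2\quad\text{for every }z,
\qquad\text{and}\qquad\sum_ze^{\Phi(z)}\ge1 .
\]
Then $P^*\propto e^\Phi$ has the required property. To enforce $P^*$, the adversary selects a small set of vertices and has them behave as if the edges among them were different. It then replaces the messages of a few further vertices.

For single-reporter protocols a much weaker adversary suffices, and the dependence on $\eta$ is nearly sharp. The argument adapts the mixture attack of \cite{CSU} to interactive protocols.

\begin{thm}\label{thm:static}
Consider a symmetric prior with $\max_i\theta_i\le c_0^{-1}\sqrt{d/n}$ and a single-reporter $\varepsilon$-edge LDP protocol, possibly with late coins. Let $C\sqrt{\log n}/\err\le\eta\le1$. Then there are a law $P^*$ and an $\eta$-adversary with
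\[
\E_\Pi\|Q_\Pi-P^*\|_{\TV}\le n^{-1}+e^{-\eta n/6}.
\]
This adversary picks the liars at random before the run, and uses only the parameters and the broadcast transcript.
\end{thm}

\section{Optimal Mechanisms for Robust Membership Profile Estimation}\label{sec:upper}

\subsection{Edge Flip Mechanism with a Trimmed Estimator}

We use the mechanism of \cite{IMC,CCN}. For each $j>i$, vertex $i$ reports $A_{ij}$ flipped with probability $p_\varepsilon=(1+e^\varepsilon)^{-1}$. If the report is $Y_{ij}$, set $M_{ij}=M_{ji}=(Y_{ij}-p_\varepsilon)/(1-2p_\varepsilon)$, and set $M_{ii}=0$.

The estimator searches for a set $\widehat S$ of at most $\eta n$ vertices and parameters $(\widehat\theta,\widehat\Pi,\widehat B)\in\mathcal Q_n(d,\beta)$ whose matrix $\widehat\Omega$ satisfies
\begin{equation}\label{eq:trim}
\big\|(M-\widehat\Omega)_{\widehat S^c\times\widehat S^c}\big\|\le C_1\sqrt n/\varepsilon .
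\end{equation}
Here $C_1$ is a large constant. It returns any such $\widehat\Pi$, or the constant estimator if there is none. Trimming by the spectral norm was used for corrupted random graphs in \cite{AJKSZ,LM}.

\subsection{Analysis of the Estimation Risk}

\begin{thm}\label{thm:flip}
Let $\eta\le c_0/4$. For all parameters in $\mathcal Q_n(d,\beta)$ and every $\eta$-adversary, with probability at least $1-2e^{-n}$,
\[
\mathcal L(\widehat\Pi,\Pi)\le C\,\err+4\eta .
\]
\end{thm}

Together with Theorem~\ref{thm:main}, this locates the threshold.

\begin{cor}
Fix $\eta\in(0,c_0/4]$ and let $d\le\theta_0^2n$. If $\varepsilon\beta d/\sqrt n\to0$, then $\mathfrak R_n(\eta)\to\mathfrak r_K$. If $\varepsilon\beta d/\sqrt n\to\infty$, then $\limsup\mathfrak R_n(\eta)\le4\eta$, and one round of edge flipping achieves this bound.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
Write $\delta=\err$. We may assume that $\delta$ is below a small constant. Let $M^\circ$ be the matrix that honest reports would give. Above the diagonal, the entries of $M^\circ-\Omega$ are independent, centered and $O(1/\varepsilon)$, and its diagonal is $O(1)$. Hence $\|M^\circ-\Omega\|\le C_1\sqrt n/\varepsilon$ with probability at least $1-2e^{-n}$. On this event the true parameters and the true set $S$ of liars satisfy \eqref{eq:trim}.

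Let $U=(S\cup\widehat S)^c$. Let $X$ and $\widehat X$ have rows $\theta_i\pi_i^\top/\sqrt d$ and $\widehat\theta_i\widehat\pi_i^\top/\sqrt d$ for $i\in U$. Both retain at least $c_0n/2$ pure rows per community, so their singular values lie in $[c,C]$. By the triangle inequality,
\begin{equation}\label{eq:close}
\|XBX^\top-\widehat X\widehat B\widehat X^\top\|\le2C_1\beta\delta .
\end{equation}
Multiply on the right by $X(X^\top X)^{-1}B^{-1}$, and then argue symmetrically. This gives $K\times K$ matrices $T,T'$ with
\[
X=\widehat XT+O(\delta),\qquad\widehat X=XT'+O(\delta)
\]
in spectral norm. It follows that $T$ and $T'$ are bounded and that $T'T=I_K+O(\delta)$.

Let $u$ be the unit vector that is constant and positive on the pure rows of $\widehat X$ in community $k$, and zero elsewhere. Then $u^\top\widehat X$ is a multiple, at least $c$, of the $k$-th basis vector, and $u^\top X\ge0$. So all entries of $T$ are at least $-C\delta$, and the same holds for $T'$. Replacing both by their positive parts preserves the relations above.

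For each $k$ there is now an index $j(k)$ with $T'_{k,j(k)}T_{j(k),k}\ge1/(2K)$, so both factors are at least $c$. For $l\ne k$, nonnegativity gives $T'_{k,j(k)}T_{j(k),l}\le C\delta$, whence $T_{j(k),l}=O(\delta)$. The map $j$ is therefore a permutation. After relabeling the estimated communities, $T$ is within $O(\delta)$ of a positive diagonal matrix. By \eqref{eq:close}, $TBT^\top=\widehat B+O(\delta)$. Since $B$ and $\widehat B$ have unit diagonals, $T=I_K+O(\delta)$.

Thus $\|X-\widehat X\|_F\le C\delta$. For $i\in U$,
\[
\|\widehat\pi_i-\pi_i\|_1\le\frac{2\|\widehat X_{i*}-X_{i*}\|_1}{\|X_{i*}\|_1}\le C\sqrt n\,\|\widehat X_{i*}-X_{i*}\|_2 .
\]
By Cauchy--Schwarz these vertices contribute at most $C\delta$ to the loss. The others contribute at most $4\eta$.
\end{proof}

\subsection{Interaction when the Liars are Few}

The \emph{two-block model} is the symmetric prior with $K=2$, equal $\theta_i$ and uniform pure memberships. In it, $\Omega_{ij}=p(1+\lambda\sigma_i\sigma_j)$ with independent uniform signs $\sigma_i$, where $p=(1-\beta/2)d/n$ and $\lambda=\beta/(2-\beta)$.

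\begin{thm}\label{thm:inter}
Fix $\beta$ and $\varepsilon$, and let $(\log n)^{10}\le d\le\sqrt n$. In the two-block model, there is a single-reporter $\varepsilon$-edge LDP protocol with $\E\mathcal L\to0$, uniformly over $\eta$-adversaries, in each of the following cases.
\begin{enumerate}
\item[(a)] $\eta\le(\log n)^{-10}\sqrt{d/n}$. The protocol runs in polynomial time and has no public coins.
\item[(b)] $\eta\le(\log n)^{-10}\,d/\sqrt n$. The protocol uses late coins.
\end{enumerate}
\end{thm}

Part (a) shows that the barrier in Theorem~\ref{thm:main} is caused by the liars. At polylogarithmic degree, it matches the second term in $\eta_n$ up to logarithmic factors. Part (b) matches Theorem~\ref{thm:static} up to logarithmic factors throughout its range.

\begin{rem}
A trusted curator can provide both privacy and robustness at bounded degree. In the two-block model with $d\ge1$ and $\eta\le1/4$, give each $\sigma'\in\{\pm1\}^n$ the score
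\[
-\min_{|S|\le\eta n}\ \max_{u,v\in[-1,1]^{S^c}}u^\top\big(\widetilde A-\Omega(\sigma')\big)_{S^c\times S^c}\,v,
\]
where $\widetilde A$ is the reported graph. The score has sensitivity $2$. By Bernstein's inequality and a union bound, the true labels score at least $-Cn\sqrt d$ with high probability. The exponential mechanism \cite{MT} loses a further $O(n/\varepsilon)$. On the honest untrimmed vertices, let $u$ and $v$ be the restrictions of $\sigma$ to the sets where the output disagrees and agrees with $\sigma$. Testing against this pair bounds the loss by $4\eta+C(\sqrt d+1/\varepsilon)/(\beta d)$. The $\sqrt n$ barrier therefore comes from combining robustness with locality.
\end{rem}

\section{Discussion}\label{sec:disc}

The parameter $\err$ of \cite{CCN} was derived for mechanisms that randomize edges one at a time. We have shown that it governs all interactive protocols once they must withstand a constant fraction of liars. When $\err$ is small, edge flipping is robust. When it is large, no protocol is.

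Several questions remain. The adversary of Theorem~\ref{thm:main} is strongly adaptive and knows the public randomness at the start. We removed these two features only for single-reporter protocols. For general protocols and polynomial degrees below $\sqrt n$, our bounds on the critical fraction of liars do not match, and we conjecture that $1/\err$ is the right order. The estimators of Theorems~\ref{thm:flip} and~\ref{thm:inter}(b) use exhaustive search. Finally, our lower bounds concern pure differential privacy, and an extension to $(\varepsilon,\delta)$-privacy would be of interest.

\appendix

\section{Proof of Theorem~\ref{thm:common}}

\subsection{The regularized Bethe functional}

Let $E$ be a set of pairs of vertices, and let $E_i$ be the pairs containing $i$. A \emph{local system} is a family of functions $f_i:\{0,1\}^{E_i}\to\R$ whose sum $F(x)=\sum_if_i(x_{E_i})$ changes by at most $\varepsilon$ when one coordinate of $x$ changes. For $p\in[0,1]^E$, put $\mathcal Z(f,p)=\E e^{F(x)}$, where the $x_e\sim\Ber(p_e)$ are independent. For $b\in(0,1)^E$, define
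\[
\Gamma_i(b)=\max_\mu\{\E_\mu f_i+\Ent(\mu)\},\qquad\Psi_i(b)=\Gamma_i(b)-\sum_{e\in E_i}\Ent(b_e),
\]
where $\mu$ ranges over laws on $\{0,1\}^{E_i}$ with mean $b_{E_i}$.

By duality for exponential families, the maximizer is $\mu_i(x)\propto\exp(f_i(x)+\langle h,x\rangle)$ for some $h\in\R^{E_i}$. Moreover $\nabla\Gamma_i=-h$ and $\nabla^2\Gamma_i=-\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $\mu_i$. With $v_e=b_e(1-b_e)$, this gives
\begin{equation}\label{eq:deriv}
\partial_e\Psi_i=\logit b_e-h_e,\qquad\nabla^2\Psi_i=\mathrm{diag}(v_e)^{-1}-\Sigma^{-1}.
\end{equation}

\begin{lem}\label{lem:deriv}
Every local system has the following properties.
\begin{enumerate}
\item[(i)] For $e=\{i,j\}$, we have $|\partial_e\Psi_i+\partial_e\Psi_j|\le\varepsilon$.
\item[(ii)] The function $\Psi_i(b)+C\varepsilon^2b_e^2$ is convex in each single coordinate $b_e$.
\item[(iii)] With $\kappa=C\varepsilon$, the function $\Psi_i(b)+\frac\kappa2\|b_J\|_2^2$ is convex in $b_J$ whenever $J\subseteq E_i$ and $|J|\le2$.
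\end{enumerate}
\end{lem}

\begin{proof}
Let $D_ef_i$ be the change in $f_i$ when $x_e$ goes from $0$ to $1$. For $e=\{i,j\}$, the functions $D_ef_i$ and $D_ef_j$ depend on disjoint sets of variables, and their sum lies in $[-\varepsilon,\varepsilon]$. So the smallest intervals $I_i,I_j$ containing their ranges satisfy $I_i+I_j\subseteq[-\varepsilon,\varepsilon]$.

Under $\mu_i$, the log-odds of $x_e=1$ given all other coordinates is $h_e+D_ef_i$. By averaging, the log-odds given any subset of the other coordinates lies in $h_e+I_i$. Taking the empty subset in \eqref{eq:deriv} gives $\partial_e\Psi_i\in I_i$, which proves (i). Since $I_i$ has length at most $2\varepsilon$, every such conditional probability $a$ also satisfies
\begin{equation}\label{eq:cond}
|a-b_e|\le C\varepsilon v_e,\qquad a(1-a)\ge cv_e .
\end{equation}

Let $V=\mathrm{diag}(v_e)_{e\in J}$ and $G=\E\Cov(x_J\mid x_{E_i\setminus J})$. The block $(\Sigma^{-1})_{JJ}$ is the inverse of the error covariance of the best linear predictor of $x_J$ from $x_{E_i\setminus J}$. That covariance dominates $G$. Hence
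\[
(\nabla^2\Psi_i)_{JJ}\succeq V^{-1}-G^{-1}.
\]
By \eqref{eq:cond}, $v_e-G_{ee}=\Var(\E[x_e\mid x_{E_i\setminus J}])\le C\varepsilon^2v_e^2$. If $J=\{e,e'\}$, the conditional covariance of $x_e$ and $x_{e'}$ is the conditional variance of $x_{e'}$ times a difference of two conditional probabilities of $x_e=1$. So $|G_{ee'}|\le C\varepsilon v_ev_{e'}$.

Therefore $N=V^{-1}(V-G)V^{-1}$ has diagonal entries $O(\varepsilon^2)$ and off-diagonal entries $O(\varepsilon)$. Conditioning on all coordinates but one and using \eqref{eq:cond} shows that $u^\top Gu\ge c\max_{e\in J}u_e^2v_e$, so $G\succeq cV$. In the identity
\[
G^{-1}-V^{-1}=N+N(VG^{-1}V)N,
\]
the middle factor is thus bounded. The right side has norm $O(\varepsilon^2)$ if $|J|=1$ and $O(\varepsilon)$ if $|J|=2$. This proves (ii) and (iii).
\end{proof}

For $p\in(0,1)^E$, define
\[
\mathcal B(b;f,p)=\sum_i\Psi_i(b)-\sum_e\kl(b_e\|p_e)+\frac\kappa2\sum_e(b_e-p_e)^2,\qquad\Phi(f,p)=\sup_b\mathcal B(b;f,p).
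\]
The first two terms form the Bethe functional. The third offsets the concavity allowed by Lemma~\ref{lem:deriv}(iii).

By Lemma~\ref{lem:deriv}(i), $\sum_i\Psi_i$ is Lipschitz. The derivative of $-\kl(\cdot\|p_e)$ is $+\infty$ at $0$ and $-\infty$ at $1$. So the supremum is attained in the open cube. At a maximizer,
\[
\logit b_e-\logit p_e=\partial_e\Psi_i+\partial_e\Psi_j+\kappa(b_e-p_e)=O(\varepsilon),
\]
and therefore
\begin{equation}\label{eq:max}
|b_e-p_e|\le C\varepsilon p_e .
\end{equation}

\subsection{Two splitting inequalities}

The first inequality splits on the value of an edge, and the second on the value of a message.

\begin{lem}\label{lem:bethe}
For every local system and every $p\in(0,1)^E$,
\[
\log\mathcal Z(f,p)\ge\Phi(f,p)-C\varepsilon^2\sum_ep_e^2 .
\]
\end{lem}

\begin{proof}
We use induction on $|E|$. If $E$ is empty, both $\log\mathcal Z$ and $\Phi$ equal $\sum_if_i$. Otherwise fix $e=\{i,j\}\in E$. For $a\in\{0,1\}$, let $f^a$ be the local system on $E\setminus\{e\}$ obtained by setting $x_e=a$, and let $\Gamma_i^a,\Gamma_j^a$ be its functions at $i$ and $j$. We suppress $p$ from the notation. The function
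\[
\mathcal R(b')=\mathcal B(b';f^a)-\Gamma^a_i(b')-\Gamma^a_j(b'),\qquad b'\in(0,1)^{E\setminus\{e\}},
\]
does not depend on $a$.

We claim that $\mathcal R$ is jointly convex in the coordinates $E'=(E_i\cup E_j)\setminus\{e\}$. For $e'\in E'$, the term $-\Ent(b'_{e'})-\kl(b'_{e'}\|p_{e'})$ is affine. The sets $E'\cap E_k$, for $k\notin\{i,j\}$, partition $E'$ and have at most two elements each. Lemma~\ref{lem:deriv}(iii), applied to each $\Psi_k$, proves the claim.

Let $b$ maximize $\mathcal B(\cdot\,;f)$, with optimal laws $\mu_i,\mu_j$. Draw $a\sim\Ber(b_e)$. Define $b^a$ on $E_i\setminus\{e\}$ as the mean of $\mu_i(\cdot\mid x_e=a)$, on $E_j\setminus\{e\}$ as the mean of $\mu_j(\cdot\mid x_e=a)$, and elsewhere as $b$. Then $\E b^a=b_{E\setminus\{e\}}$. The chain rule for entropy gives $\Gamma_i(b)\le\Ent(b_e)+\E\Gamma_i^a(b^a)$, and likewise for $j$. By Jensen's inequality and \eqref{eq:max},
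\begin{align*}
\Phi(f)&=\Gamma_i(b)+\Gamma_j(b)-2\Ent(b_e)+\mathcal R(b_{E\setminus\{e\}})-\kl(b_e\|p_e)+\tfrac\kappa2(b_e-p_e)^2\\
&\le\E\,\Phi(f^a)-\kl(b_e\|p_e)+C\varepsilon^2p_e^2\\
&\le\log\big(p_ee^{\Phi(f^1)}+(1-p_e)e^{\Phi(f^0)}\big)+C\varepsilon^2p_e^2 .
\end{align*}
Since $\mathcal Z(f)=p_e\mathcal Z(f^1)+(1-p_e)\mathcal Z(f^0)$, the induction is complete.
\end{proof}

\begin{lem}\label{lem:split}
Let $f$ and finitely many $f^y$ be local systems that agree at every vertex except $i$. If $e^{f_i}=\sum_ye^{f_i^y}$, then $e^{\Phi(f,p)}\le\sum_ye^{\Phi(f^y,p)}$.
\end{lem}

\begin{proof}
The function $\mathcal B-\Gamma_i$ is the same for all these systems. As in the previous proof, it is jointly convex in $b_{E_i}$. Let $b$ maximize $\mathcal B(\cdot\,;f,p)$, with optimal law $\mu_i$. Put
\[
\omega(y)=\E_{\mu_i}e^{f_i^y-f_i},\qquad\mu^y=\mu_i\,e^{f_i^y-f_i}/\omega(y).
\]
Then $\omega$ is a probability vector and $\sum_y\omega(y)\mu^y=\mu_i$. Let $b^y$ equal the mean of $\mu^y$ on $E_i$, and equal $b$ elsewhere. Averaging the identity $f_i-\log\mu_i=f_i^y-\log\mu^y-\log\omega(y)$ gives
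\[
\Gamma_i(b)\le\sum_y\omega(y)\big[\Gamma_i^y(b^y)-\log\omega(y)\big].
\]
Two applications of Jensen's inequality now yield
\[
\Phi(f,p)\le\sum_y\omega(y)\big[\Phi(f^y,p)-\log\omega(y)\big]\le\log\sum_ye^{\Phi(f^y,p)}.\qedhere
\]
\end{proof}

\subsection{Planting the memberships}

For $e=\{i,j\}$, put $r_e=K\pi_i^\top\pi_j\in[0,K]$. Given $\pi_i$, the variables $(r_e)_{e\in E_i}$ are independent with mean one. Products of vectors below are taken coordinatewise.

\begin{lem}\label{lem:plant}
If $\max_ep_e$ is below a sufficiently small constant, then every local system satisfies
\[
\E_\Pi\log\mathcal Z(f,rp)\ge\Phi(f,p)-C\varepsilon^2\sum_ep_e^2 .
\]
\end{lem}

\begin{proof}
We may assume $r_e>0$, by replacing $r$ with $(1-t)r+t$ and letting $t\downarrow0$. Let $b$ maximize $\mathcal B(\cdot\,;f,p)$. By \eqref{eq:max} and the assumption, $Kb_e$ and $Kp_e$ are at most $1/2$. Lemma~\ref{lem:bethe}, with the test point $rb$, gives
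\[
\log\mathcal Z(f,rp)\ge\sum_i\Psi_i(rb)-\sum_e\kl(r_eb_e\|r_ep_e)-C\varepsilon^2\sum_ep_e^2 .
\]
Condition on $\pi_i$ and apply Jensen's inequality one coordinate at a time, using Lemma~\ref{lem:deriv}(ii). This gives
\[
\E\Psi_i(rb)\ge\Psi_i(b)-C\varepsilon^2\sum_{e\in E_i}p_e^2 .
\]
For $0<t\le K$, a direct computation shows
\[
\frac{\mathrm d^2}{\mathrm dt^2}\kl(tb_e\|tp_e)=\frac{(b_e-p_e)^2}{(1-tb_e)(1-tp_e)^2}\le C\varepsilon^2p_e^2 .
\]
Hence $\E\,\kl(r_eb_e\|r_ep_e)\le\kl(b_e\|p_e)+C\varepsilon^2p_e^2$. Finally, the quadratic term of $\mathcal B(b;f,p)$ is at most $C\varepsilon^2\sum_ep_e^2$ by \eqref{eq:max}. Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Let $E$ be the set of all pairs. For $e=\{i,j\}$, put
\[
q_e=(1-\beta)\theta_i\theta_j,\qquad p_e=\frac{\beta\theta_i\theta_j}{K(1-q_e)} .
\]
Then $\Omega_e=q_e+(1-q_e)r_ep_e$. We can therefore write $A=A^0\vee x$, where $A^0_e\sim\Ber(q_e)$ and $x_e\sim\Ber(r_ep_e)$ are independent given $\Pi$. The graph $A^0$ is independent of $\Pi$. Also $\sum_ep_e^2\le C\beta^2d^2$, and Lemma~\ref{lem:plant} applies if $\theta_0$ is small.

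Fix $A^0$. By privacy, a partial transcript has positive probability either for all graphs or for none. We discard those of the second kind. For any other partial transcript $z$, let $f_i^z(x_{E_i})$ be the sum of the log-probabilities of the messages of vertex $i$ in $z$. Privacy says that $f^z$ is a local system, and
\[
P_\Pi(z\mid A^0)=\mathcal Z(f^z,rp).
\]
The one-message extensions of $z$ satisfy the hypothesis of Lemma~\ref{lem:split}. For the empty transcript, $f=0$ and $\Phi\ge\mathcal B(p;0,p)=0$. Hence $\sum_ze^{\Phi(f^z,p)}\ge1$, where the sum is over complete transcripts.

Define $P^*(z\mid A^0)\propto e^{\Phi(f^z,p)}$. For every $z$, Lemma~\ref{lem:plant} gives
\[
\log P^*(z\mid A^0)\le\Phi(f^z,p)\le\E_\Pi\log P_\Pi(z\mid A^0)+C\varepsilon^2\beta^2d^2 .
\]
Averaging over $z\sim P^*(\cdot\mid A^0)$ proves the bound conditionally on $A^0$. By joint convexity of $\KL$, it also holds for $P^*=\E_{A^0}P^*(\cdot\mid A^0)$.
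\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:static}}

\subsection{Two coupling lemmas}

The first coupling changes the law of a graph while touching only pairs with \emph{both} endpoints in a small set. Vertices outside that set cannot see the change.

\begin{lem}\label{lem:graph}
Let $P$ be a law on graphs with independent edges of probabilities $p_e$. Let $R$ be any law on graphs with $D=\KL(R\|P)<\infty$, and let $s\in(0,1]$. There is a joint law of $(A,A',S)$ such that $A\sim P$, $A'\sim R$, the two graphs agree on every pair not contained in $S$, and
\[
\E|S|\le\min\Big\{sn+\frac{CD}{s^4},\ \ C\Big(D\sum_ep_e\Big)^{1/2}+CD\Big\}.
\]
\end{lem}

\begin{proof}
Pairs with $p_e\in\{0,1\}$ are deterministic under both laws and can be ignored. For $p\in(0,1)$, write
\[
k(x)=\kl(p+x\|p)=p\,h\Big(\frac xp\Big)+(1-p)\,h\Big(\frac{-x}{1-p}\Big),\qquad h(y)=(1+y)\log(1+y)-y .
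\]
The ratio $h(y)/y^2$ decreases on $[-1,\infty)$, and equals $1$ at $-1$ and $1/2$ at $0$. Also $h(y)\ge y^2/(2+2|y|)$. For $\alpha\in(0,1]$, these facts imply
\begin{align}
k(x/\alpha)&\le2k(x)/\alpha^2&&\text{if }p+x/\alpha\in[0,1],\label{eq:k1}\\
|x|&\le2k(x)/\alpha&&\text{if }p+x/\alpha\notin[0,1],\label{eq:k2}\\
|x|&\le\sqrt{2pk(x)}+2k(x)&&\text{always.}\label{eq:k3}
\end{align}
We generate the pairs in a fixed order. At pair $e$, let $\mathcal F$ be the part of $A'$ generated so far. Write $R(A'_e=1\mid\mathcal F)=p_e+x_e$ and $k_e=\kl(p_e+x_e\|p_e)$. By the chain rule, $\sum_e\E k_e=D$.

For the second bound, couple $A_e$ and $A'_e$ maximally at every step, and put both endpoints in $S$ when they differ. Then $\E|S|\le2\sum_e\E|x_e|$. Now apply \eqref{eq:k3} and Cauchy--Schwarz.

For the first bound, let $S_0$ contain each vertex independently with probability $s$. We maintain two further sets $S_1,S_2$, initially empty, with $S_1$ determined by $\mathcal F$. At pair $e$, put $J=e\setminus S_1$. If $\P[J\subseteq S_0\mid\mathcal F]<s^2/2$, declare an \emph{alarm} and add $J$ to $S_1$. After this, call $e$ \emph{free} if $e\subseteq S_0\cup S_1$. Its conditional probability $\alpha$ of being free, given $\mathcal F$, is at least $s^2/2$. Let $u=p_e+x_e/\alpha$, and proceed with fresh randomness as follows.
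\begin{itemize}
\item If $u\in[0,1]$, draw $A_e\sim\Ber(p_e)$. Draw $A'_e\sim\Ber(u)$ if $e$ is free, and otherwise set $A'_e=A_e$.
\item If $u\notin[0,1]$, couple $\Ber(p_e)$ and $\Ber(p_e+x_e)$ maximally. If the values differ, add both endpoints to $S_2$.
\end{itemize}
In both cases $A_e$ is $\Ber(p_e)$ given the entire past, and $A'_e$ is $\Ber(p_e+x_e)$ given $\mathcal F$. So $A\sim P$ and $A'\sim R$. The graphs differ only inside $S=S_0\cup S_1\cup S_2$, and \eqref{eq:k2} gives $\E|S_2|\le8D/s^2$.

To bound $S_1$, we first bound the mutual information $I(S_0;A')$. A step of the second kind contributes nothing. By \eqref{eq:k1}, a step of the first kind contributes at most $\alpha\,\kl(u\|p_e)\le4k_e/s^2$. Thus $I(S_0;A')\le4D/s^2$.

The alarm sets $J_1,\dots,J_N$ are disjoint, have at most two elements each, and are functions of $A'$. Let $N_0$ of them be contained in $S_0$. The alarm rule gives $\E N_0\le\frac12s^2\E N$. If $S_0$ were independent of $A'$, we would have $\E\exp\big((1-e^{-1})s^2N-N_0\big)\le1$. The Donsker--Varadhan inequality therefore gives
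\[
I(S_0;A')\ge(1-e^{-1})s^2\,\E N-\E N_0\ge\big(\tfrac12-e^{-1}\big)s^2\,\E N .
\]
Hence $\E|S_1|\le2\E N\le CD/s^4$.
\end{proof}

\begin{lem}\label{lem:msg}
Fix a graph and a public string, and let $P$ be the law of the honest transcript. For any law $R$ with $\KL(R\|P)<\infty$, an adversary can make the transcript have law exactly $R$, while taking over at most $\sqrt{2n\,\KL(R\|P)}$ vertices in expectation.
\end{lem}

\begin{proof}
We maintain the following invariant. Given the transcript so far, the vertices are still honest independently, with probabilities $a_i$. Initially $a_i=1$.

Suppose $i$ speaks, and let $P(y)$ and $R(y)$ be the two conditional laws of the next message. If $i$ is honest and proposes $y$, let the message pass with probability $\min\{1,R(y)/(a_iP(y))\}$. Otherwise take $i$ over. If $i$ is taken over, now or earlier, send a message drawn proportionally to $(R(y)-a_iP(y))_+$.

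The probability that $i$ stays honest and $y$ is sent is $\min\{a_iP(y),R(y)\}$. So the message has law $R$. It depends on the status of no other vertex, so the invariant persists with $a_i'=\min\{1,a_iP(y)/R(y)\}$.

Let $\phi(a)=a-1-\log a\ge0$. Since $\phi(\min\{1,t\})\le\phi(t)$,
\[
\E_{y\sim R}\,\phi(a_i')\le\phi(a_i)+\sum_yR(y)\log\frac{R(y)}{P(y)} .
\]
By the chain rule, $\sum_i\E\phi(a_i)\le\KL(R\|P)$ at the end of the run. The expected number of vertices taken over is $\sum_i\E(1-a_i)$. Since $\phi(a)\ge(1-a)^2/2$ on $(0,1]$, Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\err\ge1$, and we condition on the public string. Take $P^*$ from Theorem~\ref{thm:common}. For each $\Pi$, define a joint law of a graph and a transcript by
\[
R_\Pi(a,z)=P^*(z)\,\P_\Pi[A=a\mid Z=z].
\]
Its divergence from the honest joint law is $D_\Pi=\KL(P^*\|P_\Pi)$. By the chain rule, $D_\Pi$ bounds the divergence of the graph marginals. It also bounds the average divergence of the transcript laws given the graph.

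Having seen $A$, the adversary draws $(A',S)$ from the coupling of Lemma~\ref{lem:graph}, conditionally on $A$. The target is the graph marginal of $R_\Pi$. It takes over $S$ and simulates these vertices on their rows of $A'$. Every other vertex has the same row in $A$ and $A'$, so the result is an honest execution on $A'$. The adversary applies Lemma~\ref{lem:msg} to this execution, with target $R_\Pi(\cdot\mid A')$. The transcript then has law exactly $P^*$.

We have $\E D_\Pi\le Cn/\err^2$ and $\sum_e\Omega_e\le nd$. With $s=\err^{-2/5}$, the two lemmas bound the expected number of liars by
\[
Cn\min\Big\{\err^{-2/5},\ \frac{\sqrt d}{\err}+\frac1{\err^2}\Big\}+\frac{Cn}{\err}\le Cn\eta_n .
\]
Let the adversary abandon the attack when it would exceed $\eta n$ liars. By Markov's inequality this has probability at most $C\eta_n/\eta$, which proves the first claim.

For the second claim, take equal $\theta_i$ and uniform pure memberships. The parameters lie in $\mathcal Q_n(d,\beta)$ except with probability at most $Ke^{-cn}$. Suppose that $\widehat\Pi$ is independent of $\Pi$, and condition on it. For each $T$, the variables $\|T\widehat\pi_i-\pi_i\|_1$ are independent, lie in $[0,2]$ and have mean $\mathfrak r_K$. Hence $\E\mathcal L\ge\mathfrak r_K-Cn^{-1/2}$. Since $\mathcal L\le2$, the first claim transfers this bound to the attacked protocol, at a cost of $C\eta_n/\eta$.\qed

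\subsection{Proof of Theorem~\ref{thm:static}}

The inputs of the vertices are now independent given $\Pi$. For a partial transcript $z$, which includes the coins tossed so far, we therefore have $P_\Pi(z)=\gamma(z)\prod_ig_i^\Pi(z)$. Here $\gamma(z)$ is the probability of the coins, and $g_i^\Pi(z)$ is the product of the message probabilities of $i$, averaged over its input. Define $g_i^*$ in the same way with edge probabilities $\E\Omega_{ij}$. Put $P^*=\gamma\prod_ig_i^*$ and $\ell_i=g_i^\Pi/g_i^*$.

Fix $z$ and $\pi_i$. The function $g_i^\Pi(z)$ is multi-affine in $(\Omega_{ij})_j$, and these variables are conditionally independent with means $\E\Omega_{ij}$. So $\E\ell_i=1$ and $\E\log\ell_i\le0$. By privacy, changing $\pi_j$ changes $\log\ell_i$ by at most $(e^\varepsilon-1)\beta\theta_i\theta_j$. The squares of these bounds sum to at most $v=C/\err^2$. The bounded differences inequality gives
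\begin{equation}\label{eq:mom}
\E_\Pi\,\ell_i(z)^t\le e^{t^2v/8}\qquad(t\ge0).
\end{equation}

Make each vertex a liar independently with probability $s=\eta/2$. Put $w_i=(g_i^*-(1-s)g_i^\Pi)_+/s$. At transcript $z$, a liar $i$ sends $y$ with probability proportional to $w_i(zy)$. We have $w_i=1$ at the empty transcript and $\sum_yw_i(zy)\ge w_i(z)$. By induction, the product of the message probabilities of the liar along $z$ is at most $w_i(z)$. Consequently
\begin{equation}\label{eq:dom}
Q_\Pi(z)\le P^*(z)\prod_i\max\{1,(1-s)\ell_i(z)\}.
\end{equation}

Call a run \emph{bad} if $(1-s)\ell_i>1$ for some $i$ at some time. On other runs $Q_\Pi\le P^*$, so $\|Q_\Pi-P^*\|_{\TV}\le Q_\Pi(\text{bad})$. When a run first becomes bad, only the speaker's factor in \eqref{eq:dom} exceeds one. Each $\ell_i$ is a martingale under $P^*$. For $t\ge1$, optional stopping and \eqref{eq:mom} thus give
\[
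\E_\Pi Q_\Pi(\text{bad})\le\sum_i(1-s)^t\,\E_\Pi\E_{Z\sim P^*}\ell_i(Z)^t\le ne^{-st+t^2v/8}.
\]
Take $t=4s/v$. By the assumption on $\eta$, we have $t\ge1$ and the right side is at most $1/n$. Finally, the number of liars exceeds $\eta n$ with probability at most $e^{-\eta n/6}$, and in that case the adversary does nothing.\qed

\section{Proof of Theorem~\ref{thm:inter}}

In this appendix, constants may also depend on $\beta$ and $\varepsilon$, and $n$ is large. Let $m\ge1$ be the largest number of liars allowed in the case under consideration. Put
\[
L=\lceil\log n\rceil,\quad N=\lfloor n/L^2\rfloor,\quad\Delta=Np,\quad\tau=L\sqrt\Delta,\quad g=\lambda\Delta/\tau .
\]
Then $\Delta\ge cL^8$, $g\ge cL^3$ and $m=o(N)$. We write $\clip$ for truncation to $[-1,1]$.

\subsection{A layered power iteration}

Form disjoint layers $U_0,\dots,U_L$ of size $N$. Split the remaining vertices, except fewer than $N$, into further sets of size $N$. Each of these plays the role of $U_{L+1}$. We write $\sigma$ also for its restriction to a layer.

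Given a starting vector $x^1\in\{\pm1\}^{U_1}$, each vertex $i\in U_\ell$ with $\ell\ge2$ computes
\[
y_i^\ell=\frac1\tau\sum_{j\in U_{\ell-1}}(A_{ij}-p)x_j^{\ell-1}+\zeta^\ell_i,
\]
where $\tau\zeta_i^\ell$ is Laplace noise of scale $1/\varepsilon$. It sends $\clip(y_i^\ell)$, rounded to a multiple of $1/n$. Let $x^\ell\in[-1,1]^{U_\ell}$ be the messages received. Each pair is used once, by one endpoint, so the protocol is $\varepsilon$-edge LDP. The estimated labels in the final sets are the signs of their messages. The other $o(n)$ vertices are labeled arbitrarily.

Let $s_\ell=\langle\sigma,x^\ell\rangle/N$, $c_\ell=gs_{\ell-1}$ and $W_\ell=\tau^{-1}(A-\Omega)_{U_\ell\times U_{\ell-1}}$. Then
\begin{equation}\label{eq:rec}
y^\ell=c_\ell\sigma+W_\ell x^{\ell-1}+\zeta^\ell .
\end{equation}

\begin{lem}\label{lem:power}
Suppose $x^1=\zeta^1+w^1$, where $\zeta^1\in\{\pm1\}^{U_1}$ is independent of $(W_\ell,\zeta^\ell)_{\ell\ge2}$ given $\sigma$. Suppose also that, with probability $1-o(1)$, $w^1$ has at most $2m$ nonzero entries and
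\begin{equation}\label{eq:start}
g|s_1|\ge L\big(N^{-1/2}+m/N\big).
\end{equation}
Then $\E\mathcal L\to0$.
\end{lem}

\begin{proof}
Put $\rho=L^{-1/4}$ and $W_{\ell,k}=W_\ell\cdots W_{k+1}$, with $W_{\ell,\ell}=I$. The matrices $W_\ell$ are independent given $\sigma$. Apply the matrix Bernstein inequality to each of them, and the scalar inequality to one factor at a time. With probability $1-o(1)$, for all $\ell\ge2$ and $1\le k\le\ell$,
\begin{gather*}
\|W_\ell\|\le\rho,\qquad\|\zeta^\ell\|_\infty\le\rho,\qquad|\langle\sigma,W_{\ell,k}\zeta^k\rangle|\le\rho^{\ell-k}\sqrt N,\\
\|W_{\ell,k}\sigma\|_\infty,\ \|W_{\ell,k}\zeta^k\|_\infty,\ \|W_{\ell,k}^\top\sigma\|_\infty\le\rho^{\ell-k}.
\end{gather*}
This event does not involve the adversary, and the rest of the argument is deterministic. Put $c_1=0$ and $w^\ell=x^\ell-y^\ell$ for $\ell\ge2$. Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
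x^\ell=\sum_{k=1}^\ell W_{\ell,k}(c_k\sigma+\zeta^k+w^k).
\end{equation}

Suppose that $|c_k|\le1/4$ for all $k\le\ell$. We claim that $\|w^\ell\|_2\le4\sqrt m$ and $\|w^\ell\|_1\le5m$. This holds for $\ell=1$. Inductively, $v=\sum_{k<\ell}W_{\ell,k}w^k$ satisfies $\|v\|_2\le8\rho\sqrt m$, and $\|y^\ell-v\|_\infty\le1/2$. Clipping therefore changes coordinate $i$ by at most $(|v_i|-1/2)_+\le\min\{|v_i|,v_i^2\}$. Rounding adds at most $1$ to either norm. The liars change at most $m$ coordinates, by at most $2$ each. This proves the claim.

Taking the inner product of \eqref{eq:unroll} with $\sigma$ now gives
\[
|s_\ell-c_\ell|\le2\rho\max_{k<\ell}|c_k|+2N^{-1/2}+10m/N .
\]
By \eqref{eq:start} and induction, $|c_{\ell+1}|\ge g|c_\ell|/2$ throughout this phase. Hence $|c_\ell|>1/4$ for some $\ell\le L$.

Whenever $|c_\ell|>1/4$, we use instead the bound $\|y^\ell-c_\ell\sigma\|_2\le2\rho\sqrt N$, which follows from \eqref{eq:rec}. All but $O(\rho^2N)+m=o(N)$ vertices of the layer then satisfy $\mathrm{sign}(c_\ell)\sigma_ix_i^\ell\ge1/8$. So $|s_\ell|\ge1/10$ and $|c_{\ell+1}|>1/4$. The final sets share the same $c_{L+1}$. They are thus labeled correctly, up to one global sign and $o(n)$ errors.
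\end{proof}

\subsection{The starting vector}

\paragraph{Case (a).} Let $x^1=\zeta^1$ be the all-ones vector. With probability $1-o(1)$, $|s_1|\ge1/(L\sqrt N)$. Since $g\ge cL^3$ and $m\le Cg\sqrt N/L^7$, condition \eqref{eq:start} holds.

\paragraph{Case (b).} Here $m\le C\Delta\sqrt N/L^7$. Choose $k=\lfloor\Delta\rfloor$ disjoint groups $G_a\subseteq U_0$ of size $\lfloor N/k\rfloor\asymp1/p$. Each $i\in U_1$ sends independent signs $X_{i1},\dots,X_{ik}$ with
\[
\E[X_{ia}\mid A]=\tfrac12\clip\Big(L^{-1}\sum_{j\in G_a}(A_{ij}-p)\Big).
\]
One edge affects one sign, and changes its probabilities by a factor of at most $1+1/L\le e^\varepsilon$. Clipping occurs with probability $n^{-\omega(1)}$. Given $\sigma$, the $X_{ia}$ are therefore independent with means $\sigma_i\mu_a+O(n^{-2})$, where
\[
\mu_a=\frac{p\lambda}{2L}\sum_{j\in G_a}\sigma_j .
\]
With probability $1-o(1)$, $\max_a|\mu_a|\le\sqrt p$. Since $kp\le d^2/n\le1$, the mean of each row of $X$ then has norm at most $2$.

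Following the idea of resilience \cite{SCV}, call a sign matrix $X'$ \emph{resilient} if
\[
\|u^\top X'\|_2\le r:=C\big(\sqrt{mk}+m\sqrt L\big)
\]
for every $u\in\{0,\pm1\}^{U_1}$ with at most $2m$ nonzero entries. Hoeffding's inequality, with a union bound over $u$ and over a net of the unit sphere in $\R^k$, shows that $X$ is resilient with probability $1-o(1)$.

The analyst picks a resilient sign matrix $\widehat X$ that differs from the received one in at most $m$ rows. If there is none, she keeps the received matrix. She then draws $a\in\{1,\dots,k\}$ uniformly with a late coin, and sets $x^1=\widehat X_{*a}$. In Lemma~\ref{lem:power} we take $\zeta^1=X_{*a}$.

When $X$ is resilient, $\widehat X$ and $X$ differ in at most $2m$ rows, so $\|\sigma^\top(\widehat X-X)\|_2\le2r$. With probability at least $1-L^{-2}$, the $a$-th coordinate of this vector is at most $2rL/\sqrt k$ in absolute value. With probability $1-o(1)$, we also have $|\mu_a|\ge\sqrt p/L^2$ and $|\sigma^\top X_{*a}-N\mu_a|\le L\sqrt N$. Therefore
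\[
N|s_1|\ge\frac{\sqrt{N\Delta}}{L^2}-L\sqrt N-CL\Big(\sqrt m+m\sqrt{L/\Delta}\Big)\ge\frac{\sqrt{N\Delta}}{2L^2}.
\]
Thus $g|s_1|\ge c\Delta/(L^3\sqrt N)$, which implies \eqref{eq:start}.\qed

\end{document}
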